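# Inexact Augmented Lagrangian Methods for Semidefinite Programs: Lipschitz Error Bounds and Sharp Primal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Ding and Zheng proved that the primal error of the inexact augmented Lagrangian method (ALM) is at most a constant times the *square root* of the dual error. Their theorem covers semidefinite programs (SDPs) with a strictly complementary solution and a bounded primal solution set. We remove both the square root and the boundedness assumption by stopping each subproblem near its central path. The primal and dual errors then have the same order, the stopping test is computable, and the penalty stays bounded. With a suitable test, the whole primal sequence converges to one solution at the dual rate, up to a logarithmic factor. For an arbitrary subproblem solver, we replace strict complementarity by dual quadratic growth and obtain the exponent $2^{-s}$, where $s$ is a singularity degree determined by the limit multiplier. Examples show that every such exponent is attained, even under exact minimization.

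## 1 Introduction

This paper concerns the pair of SDPs

$$p^\star=\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$

$$\max\{\langle b,y\rangle:\ \mathcal A^*(y)+Z=C,\ Z\succeq0\},\tag{D}$$

where $C\in\mathbb S^n$, $b\in\mathbb R^m$ and $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear. Their solution sets are $\Omega_{\rm P}$ and $\Omega_{\rm D}$. The ALM for (P) produces primal iterates $X_k$ and multipliers $w_k=(y_k,Z_k)$. We write $d(w)=\operatorname{dist}(w,\Omega_{\rm D})$ and $d_k=d(w_k)$.

The multipliers follow a proximal point method for (D) [2], and they converge linearly when (D) has quadratic growth [4]. The primal iterates do not inherit this contraction. Liao, Ding and Zheng [1, Theorem 3] showed that strict complementarity and boundedness of $\Omega_{\rm P}$ nevertheless imply

$$\operatorname{dist}(X_{k+1},\Omega_{\rm P})=O\big(d_k^{1/2}\big).\tag{1}$$

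This certifies only half as many primal digits as dual digits, and it does not say that $X_k$ has a limit. We determine which of these limitations are necessary and how to remove them.

**Our contributions.** Concerning the structure of SDPs:

(a) We prove Lipschitz error bounds for points near the central path of an ALM subproblem (Theorem 1). They hold without Slater's condition, and near dual solutions that are not strictly complementary.

(b) We construct SDPs on which the exact ALM has primal error of order $d_k^{2^{-s}}$, for each $s\ge1$ (Proposition 1). Under strict complementarity, neither the square root in (1) nor the boundedness assumption can be dropped unless the subproblem solutions are chosen with care.

Concerning the algorithm:

(a) For any subproblem solver, bounded primal iterates have error $O(d_k^{2^{-s}})$ (Theorem 2). Both sequences therefore converge linearly under dual quadratic growth. This contains (1), and it gives exponent $1$ when the limit multiplier is strictly complementary.

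(b) Our main result, Theorem 3, treats subproblems stopped near their central paths. If a strictly complementary solution exists, then with no further assumption on the SDP,
$$\operatorname{dist}(X_{k+1},\Omega_{\rm P})=\Theta(d_k),$$
and both sides decay linearly. One choice of stopping test also gives $\|X_{k+1}-X^\circ\|=O(d_k\log(1/d_k))$ for an explicit $X^\circ\in\Omega_{\rm P}$.

**Related works.**

**Error bounds.** Sturm [5] related Hölder error bounds to the singularity degree. Inserting the residual estimates of Cui, Sun and Toh [4] into his bound already gives some linear primal rate, but it can cost one more square root than Theorem 2. Lipschitz bounds for the optimality system are known under second-order conditions [3] and near a strictly complementary pair [6]. ALM subproblems are studied in [7] when the primal solution is unique and the multiplier is near a strictly complementary one. Luo, Sturm and Zhang [8] and Lu and Monteiro [9] proved $O(\mu)$ bounds along central paths with barrier parameter $\mu$. We adapt the orthogonality argument used in that literature. There the infeasibility is $O(\mu)$, whereas here it may be of order $\sqrt\mu$.

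**ALMs, barriers and splitting methods.** Barriers have been combined with the ALM before, with a penalty that grows as $\mu$ falls [10] or with an $O(1/\epsilon)$ complexity bound [11]. Constant relative tolerances for proximal methods go back to Solodov and Svaiter [12]. ADMM and PDHG converge linearly when their *limit* is strictly complementary [6, 13]. Ding and Yang [14] recently designed a Bregman PDHG that selects such a limit and converges linearly to it. Their result does not cover the ALM, and Theorem 3(a, b) does not need a strictly complementary limit.

**Paper outline.** Section 2 fixes notation. Section 3 states the error bounds and Section 4 the convergence theorems. Section 5 gives the examples and Section 6 concludes. The appendices contain the full proofs.

## 2 Preliminaries

Throughout, (P) and (D) have solutions and equal optimal values, and all penalties lie in a fixed compact subset of $(0,\infty)$. Norms are Euclidean or Frobenius unless marked. We write $a\lesssim a'$ for $a=O(a')$, and $a\asymp a'$ if also $a'\lesssim a$. The letter $c$ denotes positive constants that may change from line to line. Let $\mathcal D=\{(y,Z):\mathcal A^*(y)+Z=C\}$.

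### 2.1 Strict complementarity and singularity degree

**Definition 1.** *Strict complementarity* holds if $\bar X+\bar Z\succ0$ for some $\bar X\in\Omega_{\rm P}$ and $\bar w=(\bar y,\bar Z)\in\Omega_{\rm D}$. *Dual quadratic growth* holds if each bounded set of dual feasible points admits $\kappa>0$ with $p^\star-\langle b,y\rangle\ge\kappa\,d(w)^2$ on that set.

The first property implies the second [1, 3]. Under strict complementarity we fix $(\bar X,\bar w)$ and choose an orthonormal basis with index blocks $B,N$ such that
$$\bar X=\operatorname{diag}(\bar X_{BB},0),\qquad \bar Z=\operatorname{diag}(0,\bar Z_{NN}),\qquad \bar X_{BB}\succ0,\quad \bar Z_{NN}\succ0.$$
Statements about an empty block are vacuous. A feasible $X$ is optimal exactly when it is supported on $BB$. A feasible $(y,Z)$ is optimal exactly when $Z$ is supported on $NN$. We set
$$X^\circ=\arg\min\{\operatorname{tr}X-\log\det X_{BB}:\ X\in\Omega_{\rm P},\ X_{BB}\succ0\},$$
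which exists and is unique by coercivity and strict convexity.

Now let $\mathcal S=\{V\succeq0:\mathcal G(V)=b\}$ be nonempty, with $\mathcal G$ linear. A *facial reduction step* picks $v$ with $\langle b,v\rangle=0$ and $0\ne\mathcal G^*(v)\succeq0$, and restricts the range of $V$ to $\ker\mathcal G^*(v)$. The *singularity degree* is the least number of steps after which the restricted system has a positive definite solution or has order zero.

**Lemma 1** (Sturm [5]). *If the singularity degree is $s$, then $\operatorname{dist}(V,\mathcal S)\lesssim\|\mathcal G(V)-b\|^{2^{-s}}$ on every bounded set of matrices $V\succeq0$.*

For $(y^\star,Z^\star)\in\Omega_{\rm D}$, let the columns of $Q$ be an orthonormal basis of $\ker Z^\star$. We denote by $s(Z^\star)$ the singularity degree of $\{V\succeq0:\mathcal A(QVQ^{\mathsf T})=b\}$. The map $V\mapsto QVQ^{\mathsf T}$ sends this set onto $\Omega_{\rm P}$.

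### 2.2 Augmented Lagrangian steps

We write the conic constraint as $X=U$ with $U\succeq0$. Put $h=(b-\mathcal A(X),\,U-X)$ and

$$L_r(X,U,w)=\langle C,X\rangle+\langle w,h\rangle+\tfrac r2\|h\|^2,\qquad w^+=w+rh,\qquad \Delta=\|w^+-w\|.\tag{2}$$

Minimizing over $U\succeq0$ gives the augmented Lagrangian of [1], and $Z^+$ becomes its update $\Pi_{\mathbb S^n_+}(Z-rX)$. By definition,

$$\|U-X\|+\|\mathcal A(U)-b\|\lesssim\Delta.\tag{3}$$

Let $w',w''\in\mathcal D$, $X^\star\in\Omega_{\rm P}$ and $w^\star\in\Omega_{\rm D}$. Since $\langle b,y'\rangle=p^\star-\langle Z',X^\star\rangle$, direct expansion gives

$$\langle C,X\rangle+\langle w',h\rangle=p^\star+\langle Z',U-X^\star\rangle,\tag{4}$$

$$\langle w'-w'',w^+-w\rangle=r\langle Z'-Z'',U-X^\star\rangle,\tag{5}$$

$$2r\big(L_r(X,U,w)-p^\star\big)=2r\langle Z^\star,U\rangle+\|w^+-w^\star\|^2-\|w-w^\star\|^2.\tag{6}$$

Let $g_r(w)=\inf\{L_r(X,U,w):X\in\mathbb S^n,\ U\succeq0\}$.

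**Lemma 2** (Rockafellar [2]; see [1] for this setting). *Let $\tilde w$ maximize $\langle b,y'\rangle-\|w'-w\|^2/(2r)$ over dual feasible $w'$. The maximum equals $g_r(w)$, and $\|w^+-\tilde w\|^2\le2r(L_r(X,U,w)-g_r(w))$ whenever $U\succeq0$.*

## 3 Lipschitz Error Bounds in SDPs

### 3.1 Central pairs and their error bounds

**Definition 2.** Let $0<\mu\le1$ and $0\le\zeta\le\frac12$. Given $w$ and $r$, a pair $(X,U)$ is *$\mu$-central with deviation $\zeta$* if

$$U\succ0,\qquad w^+\in\mathcal D,\qquad\|US-\mu I\|_{\rm op}\le\zeta\mu,\qquad\text{where } S:=Z^++\mu I.\tag{7}$$

The middle condition is a linear equation in $(X,U)$, and all three conditions can be checked directly. Central pairs always exist. Indeed, by (6) the smooth convex function $L_r+\mu(\operatorname{tr}U-\log\det U)$ has compact sublevel sets, and its minimizer satisfies (7) with $\zeta=0$.

**Theorem 1** (Error bounds). *Assume strict complementarity. Fix a bounded set $\mathcal V$ and $K>0$. Let $w\in\mathcal V$, let $(X,U)$ be $\mu$-central with deviation $\zeta$, and suppose $\Delta^2\le K\mu$. With $\varepsilon=\Delta+\mu$, the following hold uniformly.*

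*(a) (Dual bound) We have $d(w)+d(w^+)\lesssim\varepsilon$. Moreover, $\|U\|\lesssim1$, $\operatorname{tr}U_{NN}\lesssim\varepsilon$ and $S_{NN}\succeq c(\mu/\varepsilon)I$.*

*(b) (Descent) $d(w^+)^2+\Delta^2\le d(w)^2+c\,\varepsilon\big(\sqrt{\mu\varepsilon}+\operatorname{tr}U_{NN}\big)$.*

*(c) (Primal bound) Fix any $\hat w\in\Omega_{\rm D}$. If also $\|w-\hat w\|\le K\varepsilon$, then, with constants that may depend on $\hat w$,*
$$\operatorname{dist}(X,\Omega_{\rm P})\lesssim\varepsilon,\qquad\|X-X^\circ\|\lesssim\zeta+\varepsilon^2/\mu.$$

**Remark 1.** The growth inequalities in [1] bound *squared* distances by residuals of size $\varepsilon$. Theorem 1 bounds the distances themselves. In contrast to [6, 7], the solution $\hat w$ may lie on the relative boundary of $\Omega_{\rm D}$.

### 3.2 Proof sketch for Theorem 1

The square root comes from the off-diagonal blocks. Positivity and $U_{NN}=O(\varepsilon)$ give only $U_{BN}=O(\sqrt\varepsilon)$. Centrality adds the relation
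$$S_{BN}=-U_{BB}^{-1}U_{BN}S_{NN}+O(\mu).$$
Testing it against a suitable matrix in the range of $\mathcal A^*$ gives $S_{BN}=O(\varepsilon)$. Testing it against a suitable matrix in the kernel of $\mathcal A$ gives $U_{BN}=O(\varepsilon)$. Appendix A has the details.

## 4 Augmented Lagrangian Methods for SDPs

### 4.1 Inexact ALM with an arbitrary subproblem solver

Starting from any $w_0$, the ALM repeats

$$(X_{k+1},U_{k+1})\approx\arg\min_{X,\ U\succeq0}L_{r_k}(X,U,w_k),\qquad w_{k+1}=w_k+r_k\big(b-\mathcal A(X_{k+1}),\,U_{k+1}-X_{k+1}\big).\tag{8}$$

Write $\Delta_k=\|w_{k+1}-w_k\|$. We first require only that, for a fixed $\delta\in[0,\frac12)$,

$$L_{r_k}(X_{k+1},U_{k+1},w_k)-g_{r_k}(w_k)\le\delta^2\Delta_k^2/(2r_k).\tag{R}$$

Every run covered by [1, Theorem 3] satisfies (R) after finitely many iterations.

**Theorem 2** (Arbitrary solver). *Let (8) satisfy (R), and put $\nu=\delta^2/(1-\delta)^2<1$.*

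*(a) (Dual iterates) $w_k$ converges to some $w_\infty\in\Omega_{\rm D}$. Under dual quadratic growth there is $\kappa>0$ such that*
$$d_{k+1}^2\le\frac{1+2\nu\kappa r_k}{1+2\kappa r_k}\,d_k^2\qquad\text{for all }k\ge0.$$

*(b) (Primal iterates) Suppose $\{X_k\}$ is bounded, which holds if $\Omega_{\rm P}$ is bounded. Then*
$$\operatorname{dist}(X_{k+1},\Omega_{\rm P})\lesssim d_k^{2^{-s}},\qquad s=s(Z_\infty).$$

*(c) Strict complementarity implies $s\le1$. If also $\operatorname{rank}Z_\infty=\operatorname{rank}\bar Z$, for example when (D) has a unique solution, then $s=0$.*

The proof is in Appendix B. Its main observation is that $\langle Z_\infty,U_{k+1}\rangle=O(d_k^2)$, whereas the cost gap used in [1] is only $O(d_k)$.

### 4.2 Equal primal and dual rates

Choose a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with
$$\lim_{t\downarrow0}\psi(t)/t=0,\qquad\liminf_{t\downarrow0}\psi(t)/t^2>0.$$
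Examples are $\sigma t^2$ with any $\sigma>0$, and $t/\log(e+1/t)$. Set $\mu_{-1}=1$, and select the pair in (8) by the following rule.

> **Central stopping rule.** At iteration $k$, start with $\mu=\min\{\mu_{k-1},(k+1)^{-2}\}$ and compute a $\mu$-central pair for $(w_k,r_k)$. If $\mu\le\psi(\Delta)$, accept the pair and set $\mu_k=\mu$. Otherwise halve $\mu$ and try again.

Under strict complementarity, the halving can continue forever only if $w_k$ is already optimal. In that case the trial points approach $\Omega_{\rm P}$ geometrically (Appendix C). We therefore consider runs with infinitely many accepted steps.

**Theorem 3** (Linear convergence at equal rates). *Assume strict complementarity, and run (8) from any $w_0$ with the central stopping rule. Then $\{X_k\}$ is bounded and $w_k\to w_\infty\in\Omega_{\rm D}$. There is $q\in(0,1)$ such that the following hold for all large $k$.*

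*(a) (Dual iterates) $\|w_k-w_\infty\|\asymp\Delta_k\asymp d_k$, and $d_{k+j}\lesssim q^jd_k$ uniformly in $j\ge0$.*

*(b) (Primal iterates) $\operatorname{dist}(X_{k+1},\Omega_{\rm P})\asymp d_k$.*

*(c) (Convergence to a point) Let $\psi(t)=t/\log(e+1/t)$, and let the accepted pairs have deviation $\zeta_k\le\mu_k$. Then $X^\circ+Z_\infty\succ0$, $d_{k+1}\le qd_k$, and*
$$\|X_{k+1}-X^\circ\|\lesssim d_k\log(1/d_k).$$

The test may be much looser than (R), so the usual proximal point argument does not apply. Appendix C instead shows that the remaining length $\sum_{j\ge k}\Delta_j$ is comparable to its first term. This gives (a), and Theorem 1(c) then gives the primal estimates.

**Remark 2** (Comparison with [1]). Theorem 3 raises the exponent in (1) from $1/2$ to $1$, with a matching lower bound. It allows unbounded solution sets, and its test does not involve the unknown value $g_{r_k}(w_k)$. It does prescribe how the subproblems are solved, and Section 5 shows that some prescription is unavoidable. The proof gives $\mu_k\gtrsim d_k^2$, so iterations $0,\dots,k$ use at most $k+2\log_2(1/d_k)+O(1)$ central pairs.

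**Remark 3** (The dual guarantee is retained). Let $\Omega_{\rm P}$ be bounded and $\psi(t)=\sigma t^2$. At a central pair, the gradient of $L_r$ in $(X,U)$ is $(0,Z^+)$. If $(X',U')$ is an exact minimizer, convexity bounds the left side of (R) by
$$\langle Z^+,U-U'\rangle\le\mu\big(\tfrac{3n}2+\operatorname{tr}U'\big).$$
The matrices $U'$ are bounded by (6) and the recession argument in Appendix B. Hence (R) holds with $\delta=O(\sqrt\sigma)$. For constant $r$ and small $\sigma$, both errors decay with a factor at most $(1+2\kappa r)^{-1/2}+O(\sigma)$. Bound (1) gives only the square root of this factor for the primal error.

## 5 Examples

Fix $s\ge1$, and index matrices of order $s+2$ by $0,1,\dots,s,*$. The following SDP uses a chain of constraints of the kind introduced by Sturm [5]:

$$\begin{aligned}\min_{X\succeq0}\quad&X_{**}\\ \text{subject to}\quad&X_{11}=0,\qquad X_{11}+2X_{0*}=0,\\&X_{jj}-2X_{0,j-1}=0\quad(2\le j\le s),\qquad X_{00}-2X_{0s}=1.\end{aligned}\tag{9}$$

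**Proposition 1.** *Problem (9) has a unique solution and dual quadratic growth. For $s=1$ it satisfies strict complementarity. There is a nonempty relatively open set of $w_0\in\mathcal D$ from which every run of the exact ALM with $r_k=1$ satisfies*
$$s(Z_\infty)=s,\qquad d_k^{1/k}\to\tfrac23,\qquad\operatorname{dist}(X_{k+1},\Omega_{\rm P})\asymp d_k^{2^{-s}}.$$

The proof is in Appendix D. Thus Theorem 2(b) is sharp. For $s=1$, exact minimization gives primal error of order $d_k^{1/2}$, while the central rule gives order $d_k$ on the same problem.

**Example 1** (Unbounded solution set). Take $s=1$, and append an index $\diamond$ on which all data vanish. Strict complementarity persists. In the runs above, $U_{k+1}=xx^{\mathsf T}$ with $x_1>0$ (Appendix D). Append an arbitrary entry $\lambda_k$ to $x$, and pad $Z_k$ and $U_{k+1}-X_{k+1}$ with zeros. The subproblem optimality conditions
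$$w^+\in\mathcal D,\qquad Z^+\succeq0,\qquad Z^+U=0$$
still hold, so this is again an exact run. The $(1,\diamond)$ entry of $X_{k+1}$ is $\lambda_kx_1$, while row $1$ of every feasible matrix is zero. A suitable choice of $\lambda_k$ therefore gives $\operatorname{dist}(X_{k+1},\Omega_{\rm P})\to\infty$.

## 6 Conclusion

The primal rate of the ALM depends on which subproblem solutions are returned. For arbitrary bounded solutions, the sharp exponent is $2^{-s(Z_\infty)}$. For central solutions, the existence of a strictly complementary pair is enough to make the primal and dual rates equal. We have not analyzed the arithmetic cost of computing a central pair, or the best exponent for central solutions when strict complementarity fails.

## References

[1] F.-Y. Liao, L. Ding, Y. Zheng. Inexact augmented Lagrangian methods for conic programs: quadratic growth and linear convergence. arXiv:2410.22683, 2024.

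[2] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.

[3] Y. Cui, D. Sun, K.-C. Toh. On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions. arXiv:1610.00875, 2016.

[4] Y. Cui, D. Sun, K.-C. Toh. On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming. *Math. Program.* 178, 2019.

[5] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.

[6] L. Ding, H. Lu, J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[7] L. Ding, H. Lu, J. Yang. New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming. arXiv:2505.15775, 2025.

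[8] Z.-Q. Luo, J. F. Sturm, S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.* 8, 1998.

[9] Z. Lu, R. D. C. Monteiro. Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming. *Optim. Methods Softw.* 22, 2007.

[10] S. Pougkakiotis, J. Gondzio. An interior point-proximal method of multipliers for positive semi-definite programming. arXiv:2010.14285, 2020.

[11] R.-J. Zhang, R. Diao, X.-W. Liu, Y.-H. Dai. A Newton augmented Lagrangian method for symmetric cone programming with complexity analysis. arXiv:2506.04802, 2025.

[12] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 1999.

[13] S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. arXiv:2503.20142, 2025.

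[14] L. Ding, J. Yang. A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638, 2026.

## Appendix A. Proof of Theorem 1

Strict complementarity is assumed in this appendix. We often use the following consequence of the existence of pseudoinverses.

**(F)** For a fixed linear map, each element of its range has a preimage whose norm is at most a constant times the norm of that element. Hence a point that violates a fixed consistent linear system by $\eta$ is within $O(\eta)$ of a solution.

### A.1 Preliminary estimates

**Lemma A.1.** *The following hold on bounded sets.*

*(a) If $U\succeq0$, then $\operatorname{dist}(U,\Omega_{\rm P})\lesssim\|\mathcal A(U)-b\|+\|U_{BN}\|+\|U_{NN}\|$.*

*(b) If $w\in\mathcal D$, $0\le\mu\le1$ and $S=Z+\mu I\succeq0$, then $d(w)\lesssim\mu+\|S_{BB}\|+\|S_{BN}\|$. In particular, $d(w)^2\lesssim\mu+\langle\bar X,S\rangle$.*

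*Proof.* Let $\eta$ be the right side in (a). By (F), $U$ is within $O(\eta)$ of a matrix $V$ supported on $BB$ with $\mathcal A(V)=b$. Then $V_{BB}\succeq-O(\eta)I$. So $(V+t\bar X)/(1+t)\in\Omega_{\rm P}$ for some $0\le t=O(\eta)$, which proves (a).

The first bound in (b) follows in the same way, using $\bar w$ and the system $w'\in\mathcal D$, $Z'_{BB}=0$, $Z'_{BN}=0$. The second follows from $\|S_{BN}\|^2\le\operatorname{tr}S_{BB}\operatorname{tr}S_{NN}$ and $\operatorname{tr}S_{BB}\lesssim\langle\bar X,S\rangle$. ∎

For a central pair, $U^{1/2}SU^{1/2}$ is similar to $US$, so its eigenvalues lie in $[\mu/2,3\mu/2]$. Therefore

$$\langle U,S\rangle\le\tfrac32n\mu,\qquad S\succeq\tfrac\mu2U^{-1},\qquad U\succeq\tfrac\mu2S^{-1}.\tag{A.1}$$

Apply (5) with $w'=w^\star\in\Omega_{\rm D}$, $w''=w^+$ and $X^\star=\bar X$. With $c_0=\frac32n+\operatorname{tr}\bar X$, this gives

$$\langle Z^\star,U\rangle+\langle\bar X,S\rangle+\mu\operatorname{tr}U\le c_0\mu+\tfrac1r\langle w^\star-w^+,w^+-w\rangle.\tag{A.2}$$

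All terms on the left are nonnegative, and

$$2\langle w^\star-w^+,w^+-w\rangle=\|w-w^\star\|^2-\|w^+-w^\star\|^2-\Delta^2.\tag{A.3}$$

Taking $w^\star$ nearest to $w$, we obtain

$$d(w^+)^2+\Delta^2+2r\big(\langle\bar X,S\rangle+\mu\operatorname{tr}U\big)\le d(w)^2+2rc_0\mu.\tag{A.4}$$

If $w$ ranges over a bounded set, then so does $w^+$. Lemma A.1(b) and (A.4) then give $\theta\in(0,1)$ with

$$d(w^+)^2\le\theta^2d(w)^2+c\mu,\qquad d(w)\lesssim\Delta+\sqrt\mu.\tag{A.5}$$

The second bound follows from the first and $d(w)\le\Delta+d(w^+)$. None of (A.1)–(A.5) uses the hypothesis $\Delta^2\le K\mu$.

### A.2 Proof of part (a)

Now assume $\Delta^2\le K\mu$. Then $\varepsilon^2\lesssim\mu\le\varepsilon$, and $d(w)^2\lesssim\mu$ by (A.5). From (A.4), and from (A.2) with $w^\star=\bar w$, we get

$$\operatorname{tr}U\lesssim1,\qquad\|S_{BB}\|+\|Z^+_{BB}\|\lesssim\mu,\qquad\operatorname{tr}U_{NN}\lesssim\varepsilon.\tag{A.6}$$

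For a positive definite matrix, a principal block of the inverse dominates the inverse of that block. Thus (A.1) gives
$$U_{BB}\succeq\tfrac\mu2(S_{BB})^{-1}\succeq cI,\qquad S_{NN}\succeq\tfrac\mu2(U_{NN})^{-1}\succeq c(\mu/\varepsilon)I.$$
The operator $\mathcal WR=(U_{BB})^{-1}RS_{NN}$ on $B\times N$ matrices is therefore self-adjoint, with spectrum in $[c\mu/\varepsilon,1/c]$.

Put $T=U_{BN}$ and $\omega=\langle T,\mathcal WT\rangle^{1/2}$. The $BN$ block of (7) reads $U_{BB}S_{BN}+TS_{NN}=O(\mu)$. Together with the spectral bounds, this gives

$$S_{BN}=-\mathcal WT+O(\mu),\qquad\|\mathcal WT\|\lesssim\omega,\qquad\mu\|T\|\lesssim\sqrt{\mu\varepsilon}\,\omega\le\varepsilon\omega.\tag{A.7}$$

Let $\mathcal M=\{M\in\operatorname{range}\mathcal A^*:M_{BB}=0\}$. By (A.6) and (F), $Z^+-\bar Z$ is within $O(\mu)$ of $\mathcal M$. Applying (F) again, to the map $M\mapsto M_{BN}$ on $\mathcal M$, we find $M\in\mathcal M$ with
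$$M_{BN}=S_{BN}+O(\mu),\qquad\|M\|\lesssim\|M_{BN}\|\lesssim\omega+\mu.$$
Since $M\in\operatorname{range}\mathcal A^*$, (3) gives
$$2\langle M_{BN},T\rangle+\langle M_{NN},U_{NN}\rangle=\langle M,U-\bar X\rangle=O(\Delta\|M\|).$$
So $|\langle M_{BN},T\rangle|\lesssim\varepsilon(\omega+\mu)$. By (A.7),
$$\omega^2=-\langle M_{BN},T\rangle+O(\mu\|T\|)\lesssim\varepsilon\omega+\varepsilon^2.$$
Hence $\omega\lesssim\varepsilon$ and $\|S_{BN}\|\lesssim\varepsilon$. Lemma A.1(b) gives $d(w^+)\lesssim\varepsilon$, and then $d(w)\le d(w^+)+\Delta\lesssim\varepsilon$. ∎

### A.3 Proof of part (b)

Let $w^\star\in\Omega_{\rm D}$ be nearest to $w$, and let $X^\star\in\Omega_{\rm P}$ be nearest to $U$. Part (a) gives $\|w^+-w^\star\|\lesssim\varepsilon$, and Lemma A.1(a) gives $\|U-X^\star\|\lesssim\varepsilon+\|T\|$. By (A.3) and (5),
$$d(w^+)^2+\Delta^2-d(w)^2\le2r\langle Z^+-Z^\star,U-X^\star\rangle.$$
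We split the inner product into blocks.

- The $BB$ block contributes $O(\mu\varepsilon+\mu\|T\|)$, by (A.6).
- The off-diagonal blocks contribute $2\langle S_{BN},T\rangle=-2\omega^2+O(\mu\|T\|)$.
- The $NN$ block contributes $O(\varepsilon\operatorname{tr}U_{NN})$.

Finally, $\mu\varepsilon+\mu\|T\|\lesssim\varepsilon\sqrt{\mu\varepsilon}$ by (A.7) and $\omega\lesssim\varepsilon$. ∎

### A.4 Proof of part (c)

The additional hypothesis gives $\|S-\hat Z\|\lesssim\varepsilon$. Hence
$$T\hat Z_{NN}=TS_{NN}+O(\varepsilon)=-U_{BB}S_{BN}+O(\varepsilon)=O(\varepsilon).$$
By (F), $U-\bar X$ is within $O(\varepsilon)$ of the fixed subspace
$$\mathcal H=\{H\in\mathbb S^n:\ \mathcal A(H)=0,\ H_{NN}=0,\ H_{BN}\hat Z_{NN}=0\}.$$
A second use of (F) gives $H\in\mathcal H$ whose block $R=H_{BN}$ satisfies $\|R-T\|\lesssim\varepsilon$ and $\|H\|\lesssim\|R\|$.

Since $Z^+-\bar Z\in\operatorname{range}\mathcal A^*$, we have $\langle H,Z^+\rangle=\langle H,\bar Z\rangle=0$. This means $2\langle R,S_{BN}\rangle=-\langle H_{BB},Z^+_{BB}\rangle$. By (A.6) and (A.7),
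$$|\langle R,\mathcal WT\rangle|\lesssim\mu\|R\|.$$
Also $R\hat Z_{NN}=0$, so $\mathcal WR=(U_{BB})^{-1}R(S-\hat Z)_{NN}=O(\varepsilon\|R\|)$. Consequently,
$$\frac\mu\varepsilon\|R\|^2\lesssim\langle R,\mathcal WR\rangle=\langle R,\mathcal WT\rangle+\langle\mathcal WR,R-T\rangle\lesssim(\mu+\varepsilon^2)\|R\|\lesssim\mu\|R\|.$$
Thus $\|R\|\lesssim\varepsilon$, and so $\|T\|\lesssim\varepsilon$. Lemma A.1(a) and (3) prove the first bound.

For the second, put $\xi=\zeta+\varepsilon^2/\mu\ge\varepsilon$. The $BB$ block of (7) reads $U_{BB}S_{BB}+TS_{BN}^{\mathsf T}=\mu I+O(\zeta\mu)$. Hence
$$S_{BB}/\mu=(U_{BB})^{-1}+O(\xi).$$
Let $X^\star\in\Omega_{\rm P}$ be nearest to $U$, and put $V=(X^\star-X^\circ)_{BB}$. Since $\langle X^\star-X^\circ,Z^+\rangle=0$, we have $\langle V,S_{BB}/\mu-I\rangle=0$. Optimality of $X^\circ$ gives $\langle V,I-(X^\circ_{BB})^{-1}\rangle=0$.

Set $Y=U_{BB}-X^\circ_{BB}=V+O(\varepsilon)$ and
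$$J=(X^\circ_{BB})^{-1}-(U_{BB})^{-1}=(X^\circ_{BB})^{-1}Y(U_{BB})^{-1}.$$
The preceding relations give $|\langle V,J\rangle|\lesssim\xi\|V\|$. Both $U_{BB}$ and its inverse are bounded, so
$$\|Y\|^2\lesssim\langle Y,J\rangle=\langle Y-V,J\rangle+\langle V,J\rangle\lesssim\varepsilon\|Y\|+\xi(\|Y\|+\varepsilon).$$
Thus $\|Y\|\lesssim\xi$. The other blocks of $U-X^\circ$, and the difference $X-U$, are $O(\varepsilon)$. ∎

## Appendix B. Proof of Theorem 2

**(a)** Let $\tilde w_k$ be the point of Lemma 2 for $(w_k,r_k)$, and put
$$G_k=2r_k\big(p^\star-g_{r_k}(w_k)\big)=\|\tilde w_k-w_k\|^2+2r_k\big(p^\star-\langle b,\tilde y_k\rangle\big).$$
Lemma 2 and (R) give $\|\tilde w_k-w_k\|\ge(1-\delta)\Delta_k$, so $\delta^2\Delta_k^2\le\nu G_k$. By (6) and (R), every $w^\star\in\Omega_{\rm D}$ satisfies

$$\|w_{k+1}-w^\star\|^2+2r_k\langle Z^\star,U_{k+1}\rangle+(1-\nu)G_k\le\|w_k-w^\star\|^2.\tag{B.1}$$

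Hence $\{w_k\}$ is bounded and $G_k\to0$, so its cluster points are optimal. The distance from $w_k$ to each of them is nonincreasing, and therefore $w_k\to w_\infty\in\Omega_{\rm D}$. Taking $w^\star$ nearest to $w_k$ also shows that $\Delta_k\le2d_k$ and $\|w_k-w_\infty\|\le2d_k$.

Let $\kappa$ be a growth constant on a bounded set containing all $\tilde w_k$. Since $d_k\le\|\tilde w_k-w_k\|+d(\tilde w_k)$, the Cauchy–Schwarz inequality gives
$$G_k\ge\|\tilde w_k-w_k\|^2+2\kappa r_k\,d(\tilde w_k)^2\ge\frac{2\kappa r_k}{1+2\kappa r_k}\,d_k^2.$$
Substituting this in (B.1) proves (a).

**(b)** Take $w^\star=w_\infty$ in (B.1) and use (3). This gives
$$\langle Z_\infty,U_{k+1}\rangle\lesssim d_k^2,\qquad\|\mathcal A(U_{k+1})-b\|+\|U_{k+1}-X_{k+1}\|\lesssim d_k.$$
If $\{U_k\}$ is unbounded, a normalized subsequence tends to some $R\succeq0$ with $R\ne0$, $\mathcal A(R)=0$ and $\langle Z_\infty,R\rangle=0$. This is a recession direction of $\Omega_{\rm P}$. So boundedness of $\Omega_{\rm P}$ implies boundedness of the iterates.

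Now let the iterates be bounded. Let $Q$ be an orthonormal basis of $\ker Z_\infty$, and put $V=Q^{\mathsf T}U_{k+1}Q\succeq0$. The diagonal block of $U_{k+1}$ on $\operatorname{range}Z_\infty$ is $O(d_k^2)$. By positivity, its off-diagonal block is $O(d_k)$. Thus $\|X_{k+1}-QVQ^{\mathsf T}\|$ and $\|\mathcal A(QVQ^{\mathsf T})-b\|$ are $O(d_k)$. Lemma 1 gives (b).

**(c)** If the ranks agree, then $Q^{\mathsf T}\bar XQ\succ0$, so $s=0$. Otherwise $v=y_\infty-\bar y$ satisfies
$$\langle b,v\rangle=0,\qquad 0\ne Q^{\mathsf T}\mathcal A^*(v)Q=Q^{\mathsf T}\bar ZQ\succeq0.$$
This single step restricts the range to $\ker\bar Z$, on which $\bar X$ is positive definite. ∎

## Appendix C. Proof of Theorem 3

We first check the inner loop. If $d_k>0$, then (A.5) keeps $\Delta$ away from zero as $\mu\to0$, so the test is eventually passed. If $d_k=0$, then (A.4) gives $\Delta^2\lesssim\mu$. Theorem 1(c) with $\hat w=w_k$ then puts the trial points within $O(\sqrt\mu)$ of $\Omega_{\rm P}$.

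Now consider an infinite run. Every $\Delta_k$ is positive, because $\psi(0)=0$.

**Step 1: convergence and the size of $\mu_k$.** By (A.2) and (A.3), every $w^\star\in\Omega_{\rm D}$ satisfies
$$\|w_{k+1}-w^\star\|^2\le\|w_k-w^\star\|^2+O(\mu_k).$$
Since $\sum\mu_k<\infty$, the sequence is bounded and each $\|w_k-w^\star\|$ has a limit. By (A.5), $d_k\to0$. Taking $w^\star$ to be a cluster point proves $w_k\to w_\infty\in\Omega_{\rm D}$. In particular,
$$\mu_k\le\psi(\Delta_k)=o(\Delta_k).$$

Suppose a halving occurs at iteration $k$, and let $\Delta'_k$ be the step length of the last rejected trial. It is bounded by (A.4), and $\psi(\Delta'_k)<2\mu_k$. On bounded intervals $\psi(t)\gtrsim t^2$, so $(\Delta'_k)^2\lesssim\mu_k$. Then (A.5) gives $d_k^2\lesssim\mu_k$.

If no halving occurs and $k\ge1$, then $\mu_k\ge\mu_{k-1}k^2/(k+1)^2$. In this case (A.5) gives
$$\frac{d_k^2}{\mu_k}\le\Big(1+\frac1k\Big)^2\Big(\theta^2\frac{d_{k-1}^2}{\mu_{k-1}}+c\Big).$$
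As $\theta<1$, the two cases together show that $d_k^2/\mu_k$ is bounded. By (A.4), $\Delta_k^2\lesssim\mu_k$.

Theorem 1(a, b) therefore applies, with $\varepsilon\le2\Delta_k$ for large $k$. In particular $\{X_k\}$ is bounded. Writing $\tau_k=\operatorname{tr}(U_{k+1})_{NN}$, we have

$$d_k+d_{k+1}+\tau_k\lesssim\Delta_k,\qquad\langle Z_\infty,U_{k+1}\rangle=o(\Delta_k).\tag{C.1}$$

The second estimate is (A.2) with $w^\star=w_\infty$.

**Step 2: the remaining length.** Theorem 1(b), $\mu_k=o(\Delta_k)$ and Young's inequality give, for large $k$,
$$d_{k+1}^2+\tfrac12\Delta_k^2\le d_k^2+c\tau_k^2.$$
Since $d_{k+1}\lesssim\Delta_k$, the left side is at least $(d_{k+1}+c_1\Delta_k)^2$ for some $c_1>0$. Hence, for some $c_2>0$,

$$d_{k+1}+c_1\Delta_k\le d_k+c_2\tau_k.\tag{C.2}$$

We control $\tau_k$ by the motion in the direction $\bar w-w_\infty$. This is the classical device for proving that a Fejér sequence has finite length when its target set has interior. By (5) and (C.1), there is $c_3>0$ with
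$$\langle\bar w-w_\infty,w_{k+1}-w_k\rangle=r_k\langle\bar Z-Z_\infty,U_{k+1}\rangle\ge c_3\tau_k-o(\Delta_k).$$
Combining this with (C.2) gives, for large $k$,
$$\frac{c_1}2\Delta_k\le d_k-d_{k+1}+\frac{c_2}{c_3}\langle\bar w-w_\infty,w_{k+1}-w_k\rangle.$$
The right side telescopes, so

$$\ell_k:=\sum_{j\ge k}\Delta_j\lesssim\|w_k-w_\infty\|.\tag{C.3}$$

**Step 3: the distance to the limit.** Rotate the $N$ block so that $N=N_0\cup N_1$, where $Z_\infty$ is supported and positive definite on $N_1N_1$. By (C.1), the $N_1N_1$ block of $U_{j+1}$ is $o(\Delta_j)$, and its $N_0N_0$ block is $O(\Delta_j)$. Positivity then makes its $N_0N_1$ block $o(\Delta_j)$.

For any $w^\star\in\Omega_{\rm D}$, the matrix $Z^\star-Z_\infty$ is supported on $NN$, and its $N_0N_0$ block is positive semidefinite. By (5), there is a sequence $\eta_j\downarrow0$, independent of $w^\star$, such that
$$\langle w^\star-w_\infty,w_{j+1}-w_j\rangle=r_j\langle Z^\star-Z_\infty,U_{j+1}\rangle\ge-\eta_j\Delta_j\|w^\star-w_\infty\|.$$
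Take $w^\star$ nearest to $w_k$ and sum over $j\ge k$. We obtain
$$\begin{aligned}\|w^\star-w_\infty\|^2&=\langle w^\star-w_\infty,w^\star-w_k\rangle-\langle w^\star-w_\infty,w_\infty-w_k\rangle\\&\le\|w^\star-w_\infty\|\,(d_k+\eta_k\ell_k).\end{aligned}$$
Thus $\|w_k-w_\infty\|\le2d_k+\eta_k\ell_k$. With (C.3) and (C.1), this gives, for large $k$,
$$\ell_k\lesssim d_k\lesssim\Delta_k\le\ell_k.$$
Hence $\ell_{k+1}=\ell_k-\Delta_k\le q\ell_k$ for some $q<1$. Since $d_k\le\|w_k-w_\infty\|\le\ell_k$, part (a) follows.

**Step 4: the primal error.** By (a), Theorem 1(c) applies with $\hat w=w_\infty$. It gives $\operatorname{dist}(X_{k+1},\Omega_{\rm P})\lesssim d_k$. Conversely, $w_k,w_{k+1}\in\mathcal D$ for $k\ge1$, so
$$\Delta_k\lesssim\|y_{k+1}-y_k\|=r_k\|\mathcal A(X_{k+1})-b\|\lesssim\operatorname{dist}(X_{k+1},\Omega_{\rm P}).$$
This proves (b).

**Step 5: convergence to $X^\circ$.** Since $\mu_k$ decays geometrically, the cap $(k+1)^{-2}$ is eventually inactive, and halvings occur infinitely often. For large $k$, let $i\le k$ be the last iteration with a halving. Then $\mu_k=\mu_i$.

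Theorem 1(a), applied to the last rejected trial at iteration $i$, gives $d_i\lesssim\Delta'_i+\mu_i$. As $\mu_i=o(d_i)$, we get $\Delta'_i\gtrsim d_i\gtrsim d_k$. Therefore
$$2\mu_k>\psi(\Delta'_i)\gtrsim d_k/\log(1/d_k).$$
The second bound in Theorem 1(c) now gives $\|X_{k+1}-X^\circ\|\lesssim d_k\log(1/d_k)$.

If $(Z_\infty)_{NN}$ were singular, Theorem 1(a) would give
$$\frac1{\log(1/d_k)}\lesssim\frac{\mu_k}{\Delta_k}\lesssim\lambda_{\min}\big((Z_{k+1}+\mu_kI)_{NN}\big)\lesssim d_k,$$
which is impossible as $d_k\to0$. So $X^\circ+Z_\infty\succ0$. Now (C.1) gives $\tau_k=o(\Delta_k)$, and (C.2) gives $d_{k+1}\le qd_k$, after increasing $q<1$ if necessary. ∎

## Appendix D. Proof of Proposition 1

**The solution sets.** The constraints force rows $1,\dots,s$ of a feasible matrix to vanish one after another. Hence $p^\star=0$, and the unique solution is $X^\star=e_0e_0^{\mathsf T}$.

Order the constraints as in (9), and parametrize $\mathcal D$ by $y=-(v_1-u,\,u,\,v_2,\dots,v_{s+1})$. Up to symmetry, the nonzero entries of $Z$ are
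$$Z_{00}=v_{s+1},\quad Z_{0*}=u,\quad Z_{**}=1,\qquad Z_{jj}=v_j,\quad Z_{0j}=-v_{j+1}\quad(1\le j\le s).$$
The dual objective is $-v_{s+1}$. Dual feasibility implies

$$v\ge0,\qquad u^2\le v_{s+1},\qquad v_{j+1}^2\le v_{s+1}v_j\quad(1\le j\le s).\tag{D.1}$$

So $\Omega_{\rm D}=\{v_1\ge0,\ u=v_2=\dots=v_{s+1}=0\}$, and (D.1) proves quadratic growth. For $s=1$, the solution with $v_1=1$ is strictly complementary to $X^\star$.

Let $w^\star=(0,C)$. Eliminating the rows one at a time shows that $s(C)\le s$. In the coordinates above,

$$\|w-w^\star\|^2=2v_1^2-2v_1u+4u^2+4\sum_{j\ge2}v_j^2.\tag{D.2}$$

**One exact step.** Consider the region $0<u<u_0$, $\|v\|_\infty<u/10$, in which $d(w)\asymp u$. All estimates below are uniform in this region as $u\to0$.

Exact minimizers exist by (6), since $\Omega_{\rm P}$ is bounded. Each satisfies $w^+\in\mathcal D$, $Z^+\succeq0$ and $Z^+U=0$. By (B.1) with $\nu=0$,
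$$\Delta=O(u),\qquad U_{**}+v^+_{s+1}=O(u^2).$$
By (3) and the recession argument in Appendix B, $U$ stays bounded. Its limit points as $u\to0$ are optimal, so $U\to X^\star$.

Put $a=v_1^+-v_1$, so that $-u/10\le a=O(u)$. Apply (5) in the coordinate directions $v_1$ and $u$, using the inner product from (D.2). This gives
$$2a-(u^+-u)=U_{11},\qquad-a+4(u^+-u)=2U_{0*}=-2u^+U_{00}.$$
The last equality is the $(*,0)$ entry of $Z^+U=0$. Solving these equations,

$$u^+=\tfrac23u+\tfrac16a+o(u),\qquad U_{11}=\tfrac13u+\tfrac{11}6a+o(u).\tag{D.3}$$

For small $u$, it follows that $u^+>0$ and $U_{11}\asymp u$.

By (D.1), all $v_j^+$ are positive. So $\ker Z^+$ has dimension at most one, and $U=xx^{\mathsf T}$ with $x_0\to1$. The equation $Z^+x=0$ gives $v_j^+x_j=v_{j+1}^+x_0$, so $x_j>0$ for $1\le j\le s$.

We have $x_1^2\asymp u$, and (3) gives $x_j^2=2x_0x_{j-1}+O(u)$ for $2\le j\le s$. By induction, for $1\le j\le s$,

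$$x_j\asymp u^{2^{-j}},\qquad v_j^+=v_{s+1}^+\prod_{i=j}^s\frac{x_0}{x_i}=O\big(u^{1+2^{-s}}\big).\tag{D.4}$$

**The whole run.** By (D.4), $v^+=o(u)$ and $|a|\le u/10+o(u)$. For small $u_0$, (D.3) gives $0.6u\le u^+\le0.7u$. The region is therefore invariant, and $w_k\to w^\star$.

Along the run $v=o(u)$, so (D.3) shows that the ratio of successive values of $u$ tends to $2/3$. Thus $d_k^{1/k}\to2/3$. By (D.4) and (3), the $(0,s)$ entry of $X_{k+1}$ has order $d_k^{2^{-s}}$, which is the required lower bound. Theorem 2(b) and $s(C)\le s$ give the matching upper bound. The same theorem and the lower bound exclude $s(C)<s$. ∎
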